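\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\tr}{\mathop{\rm tr}}

\begin{document}
\title{How deep must a neural network be\\ to super converge on every convex class?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, modulo logarithmic factors, how well neural networks with $n$ bounded parameters and depth $\ell$ approximate the worst convex class in $L_p$, $1\le p\le\infty$, with entropy numbers of order $k^{-\alpha}$ and some positive smoothness. The Lipschitz activation function may be chosen for the class. The rate is $\ell^{-\alpha}n^{-(\alpha-1/2)}$ if $\alpha\ge\max\{1/2,1-1/p\}$, and $\ell^{-\alpha}$ otherwise. In the first case, every such class is approximated faster than its entropy numbers decay once $\ell\ge n^{\theta}$ with $\theta>1/(2\alpha)$, and this threshold is exact. In the second case, there are convex classes on which no architecture and no Lipschitz activation function improve on the entropy rate by a power of $n$.
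\end{abstract}

\section{Introduction}
\label{S1}
For some classes of functions, the error of approximation by deep neural networks (NNs) with $n$ parameters decays faster than the $n$-th entropy number of the class. This effect is called super convergence. It has been established one class at a time, by constructions that use the special structure of the class. One would like to know how much of it is due to depth alone.

Petrova and Wojtaszczyk \cite{PW}, continuing \cite{JMLR}, considered arbitrary compact classes $\K$ and arbitrary Lipschitz activation functions. They proved that if $\epsilon_k(\K)\gtrsim k^{-\alpha}$, then NNs with depth $\ell$ and $n$ polynomially bounded parameters have error at least of order
\begin{equation}
\label{PWbound}
(n\ell\log n)^{-\alpha}.
\end{equation}
Growing depth is therefore necessary for super convergence. Their theorem does not say whether it is sufficient, or how fast the depth has to grow.

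We answer both questions for convex classes in $L_p([0,1]^d)$, $1\le p\le\infty$. Besides the decay of the entropy numbers, we assume only that the class is {\it regular}, which means that it has some positive smoothness in $L_p$, however small. Entropy numbers do not change when a class is translated, so a converse to (\ref{PWbound}) has to adapt something to the class. We adapt the activation function, in the same way as a Kolmogorov width adapts the linear space. One activation function serves all elements of the class and all $n$ and $\ell$. Let
\begin{equation}
\label{rate}
\alpha_p:=\max\Big\{\frac12,\,1-\frac1p\Big\},\qquad
\rho(n,\ell):=\begin{cases}
\ell^{-\alpha}\,n^{-(\alpha-1/2)}, & \alpha\ge\alpha_p,\\
\ell^{-\alpha}, & 0<\alpha<\alpha_p.
\end{cases}
\end{equation}
In Theorem \ref{above}, we prove that every regular convex class with $\epsilon_k(\K)\lesssim k^{-\alpha}$ is approximated with error $\rho(n,\ell)$, modulo logarithmic factors. The parameters are bounded by $1$, and the activation function is $1$-Lipschitz and equals the ReLU outside $[-2,-1]$. In Theorem \ref{below}, we construct regular convex classes with $\epsilon_k(\K)\asymp k^{-\alpha}$ on which no Lipschitz activation function does better.

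Our conclusions, again modulo logarithmic factors, are the following.
\begin{itemize}
\item Let $\alpha\ge\alpha_p$ and $\ell\asymp n^\theta$. A power rate better than $n^{-\alpha}$ is available for all regular convex classes if and only if $\theta>1/(2\alpha)$. The guaranteed rate is $n^{-(2\alpha-1/2)}$ for fixed width and $n^{-(\alpha-1/2)}$ for a sufficiently large fixed depth. For the worst class, the error exceeds (\ref{PWbound}) by the factor $\sqrt n$.
\item Let $\alpha<\alpha_p$. Then the guaranteed rate depends on the depth only. NNs of fixed width always reach the entropy rate, and there are convex classes on which no NN surpasses it.
\item For $p>2$, the exponent jumps at $\alpha=\alpha_p$. For example, in the uniform norm and for fixed width, it is $\alpha$ when $\alpha<1$, but $3/2$ when $\alpha=1$.
\end{itemize}

The estimate from above rests on a structure theorem for convex sets in $\ell_p^D$, see Theorem \ref{structure}. It describes an element of the set by one point from a list of $2^b$ points and a few vectors from spaces of dimension at most $2N$, with error about $\sqrt{N/b}\,N^{-\alpha}$. An NN can evaluate such a description with $b\approx\ell$ and $N\approx n\ell$, see Theorem \ref{tables}. The estimate from below comes from counting the activation functions, in addition to the parameters.

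The order (\ref{PWbound}) is known to be attained, up to logarithmic factors, on H\"older, Sobolev and Besov balls. We refer to \cite{Y,YZ,SYZ,S,N} for such results and to \cite{OB} for the entropy of ReLU networks. The idea of storing functions inside an activation function is due to Maiorov and Pinkus \cite{MP}, who placed no bound on the parameters. Designed activation functions with controlled parameters are used for H\"older balls in \cite{LSYZ26}. On the geometric side, the Euclidean step of our argument is a version of a result of Milman and Pisier \cite{MiP}. Li and Siegel \cite{LS} proved that the Kolmogorov widths of a symmetric convex set in $L_p$ are $O(N^{1/2+|1/2-1/p|}\epsilon_N)$. To reach (\ref{rate}), we need a loss that does not depend on $p$, together with the gain $b^{-1/2}$.

In \S\ref{S2}, we fix the notation and list the classical results we use. The structure theorem is proved in \S\ref{S3}, and the networks are built in \S\ref{S4}. The estimates from above and from below are derived in \S\ref{S5} and \S\ref{S6}.

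\section{Preliminaries}
\label{S2}
We set $\Omega:=[0,1]^d$, $\log:=\log_2$, $t_+:=\max\{t,0\}$, and we identify $L_\infty(\Omega)$ with $C(\Omega)$. The notation $A\lesssim B$ stands for $A\le CB$, and $A\asymp B$ for $A\lesssim B\lesssim A$. In \S\ref{S3} the constants depend only on $p$, and in \S\ref{S4} only on $d$. Later they may depend on all fixed data, including the class, but never on $n$ or $\ell$.

The Euclidean norm is $|\cdot|$, and $B_p$ is the unit ball of $\ell_p^D$. A matrix $S$ has singular values $s_1(S)\ge s_2(S)\ge\dots$, and $\|S\|_{(r)}:=(\sum_k s_k(S)^r)^{1/r}$. The symbol $\preceq$ denotes the usual order on symmetric matrices.

\subsection{Entropy numbers and regular classes}
For a bounded subset $F$ of a normed space $X$ and $k\ge0$, the entropy number $\epsilon_k(F)_X$ is the infimum of the radii for which $F$ can be covered by $2^k$ balls. If the radius is doubled, the centers can be taken in $F$. We write $\epsilon_k(F)_p$ when $X=\ell_p^D$. For a linear map $A:X\to Y$,
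\begin{equation}
\label{E1}
\epsilon_{k+m}(F+F')_X\le\epsilon_k(F)_X+\epsilon_m(F')_X,\qquad
\epsilon_{k+m}(AF)_Y\le\epsilon_k(F)_X\,\epsilon_m(AB_X)_Y,
\end{equation}
where $B_X$ is the unit ball of $X$. If $\dim X=D$, then
\begin{equation}
\label{E2}
\epsilon_k(B_X)_X\le 4\cdot2^{-k/D}.
\end{equation}

We call a compact set $\K\subset L_p(\Omega)$ {\it regular} if, for some $s\in(0,1]$, it is bounded in the norm
$$
\|f\|_{s,p}:=\|f\|_{L_p(\Omega)}+\sup_{h\ne0}|h|^{-s}\|f(\cdot+h)-f\|_{L_p(\Omega\cap(\Omega-h))}.
$$
No relation between $s$ and the entropy numbers of $\K$ is assumed.

\subsection{Gaussian widths}
Let $g$ be a standard Gaussian vector. The Gaussian width of a bounded set $F\subset\R^D$ is
$$
\gamma(F):=\E\sup_{y\in F}\langle g,y\rangle .
$$
A {\it body} is a compact convex set $F=-F$ with nonempty interior, and $\|\cdot\|_F$ is the norm with unit ball $F$. We use the following known results.

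\begin{theorem}
\label{known}
There is an absolute constant $C$ for which the following holds.
\begin{itemize}
\item[{\rm (i)}] {\rm (Sudakov, see \cite[Chapter 5]{P})} We have $\epsilon_k(F)_2\le C\gamma(F)/\sqrt k$ for $k\ge1$.
\item[{\rm (ii)}] {\rm (Pisier's $K$-convexity estimate, see \cite[Chapter 2]{P})} If $F\subset\R^k$ is a body, $y:\R^k\to F$ is measurable, and $S=\E[y(g)g^T]$, then $\E\|Sg\|_F\le C\log(k+1)$.
\item[{\rm (iii)}] {\rm (Carl and Pajor \cite{CP}, in dual form)} Let $a_1,\dots,a_D$, $D\ge2$, be vectors in a Euclidean space, and let $N\ge1$. There is a subspace $V\subset\R^D$, $\dim V\le N$, such that for every $h$ with $|h|\le1$, some $v\in V$ satisfies
$$
|v_i-\langle a_i,h\rangle|\le C|a_i|\sqrt{(\log D)/N},\qquad i=1,\dots,D.
$$
\item[{\rm (iv)}] {\rm (Epstein \cite{Ep}, see also \cite{CL})} For a fixed matrix $A$ and $0<t\le1$, the function $M\mapsto\tr(A^TM^tA)^{1/t}$ is concave on the positive semidefinite matrices.
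\end{itemize}
\end{theorem}

We also use the minimax theorem \cite{Sion}: $\inf_u\sup_v\varphi(u,v)=\sup_v\inf_u\varphi(u,v)$ if $\varphi$ is continuous, convex in $u$ and concave in $v$, and the two variables range over convex sets, one of which is compact.

\subsection{Neural networks}
A feed-forward NN with activation function $\sigma$, depth $\ell$ and widths $W_1,\dots,W_\ell$ has the output
$$
\Phi=A^{(\ell)}\circ\sigma\circ A^{(\ell-1)}\circ\dots\circ\sigma\circ A^{(0)}.
$$
Here $A^{(j)}:\R^{W_j}\to\R^{W_{j+1}}$ are affine, $W_0=d$, $W_{\ell+1}=1$, and $\sigma$ acts coordinatewise. All entries of the matrices and biases count as parameters, whether or not they vanish.

We denote by $\Sigma_{n,\ell}(\sigma;w)$ the set of outputs of all NNs with depth at most $\ell$ and at most $n$ parameters, each bounded by $w$ in absolute value. If, instead of the number of parameters, we bound all widths by $W$, we write $\Sigma(W,\ell,\sigma;w)$. As in \cite{PW}, $L(\sigma)$ is the maximum of $|\sigma(0)|$ and the Lipschitz constant of $\sigma$. The error of approximation of $\K$ by a set $\Sigma$ is
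$$
E(\K,\Sigma)_{L_p}:=\sup_{f\in\K}\inf_{\Phi\in\Sigma}\|f-\Phi\|_{L_p(\Omega)}.
$$

\section{Convex sets have short descriptions}
\label{S3}
Throughout this section, $D\ge2$ and $h_D:=\sum_{k=1}^D1/k\lesssim\log D$. For a body $F\subset\R^D$, let $\cS(F)$ be the closure of the set of matrices $\E[y(g)g^T]$, where $y:\R^D\to F$ is measurable. This set is compact, convex, and invariant under multiplication from the right by orthogonal matrices. Therefore, for every $D\times D$ matrix $B$,
\begin{equation}
\label{dual}
\gamma(BF)=\max_{S\in\cS(F)}\tr(BS)=\max_{S\in\cS(F)}\|BS\|_{(1)}.
\end{equation}
Our first lemma bounds the singular values that appear here by entropy numbers.

\begin{lemma}
\label{sing}
For $S\in\cS(F)$ and $1\le k\le D$, we have
$$
s_k(BS)\lesssim k^{-1/2}\log(k+1)\,\epsilon_{2k}(BF)_2.
$$
\end{lemma}
\noindent{\bf Proof:}
We may assume that $S=\E[y(g)g^T]$ and $s_k(BS)>0$. Choose $D\times k$ matrices $U_1,U_2$ with orthonormal columns such that $S':=U_1^TBSU_2$ is diagonal, with entries $s_1(BS),\dots,s_k(BS)$. Then $F':=U_1^TBF$ is a body in $\R^k$, and $g':=U_2^Tg$ is standard Gaussian. The function $y'(g'):=\E[U_1^TBy(g)\,|\,g']$ takes values in $F'$, and $\E[y'(g')g'^T]=S'$.

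Let $u$ be uniformly distributed on the unit sphere of $\R^k$. Theorem \ref{known}(ii) gives $\E\|S'u\|_{F'}\lesssim k^{-1/2}\log(k+1)$. By polar coordinates and Jensen's inequality,
$$
\big(4\epsilon_{2k}(BF)_2\big)^k\ge\frac{{\rm vol}\,F'}{{\rm vol}\,B_{\ell_2^k}}
=\det S'\cdot\E\|S'u\|_{F'}^{-k}\ge s_k(BS)^k\big(\E\|S'u\|_{F'}\big)^{-k},
$$
and the lemma follows. \hfill$\Box$
\bigskip

Next, we find a Euclidean structure that suits both a given body and the space $\ell_p^D$. This is where the number $\alpha_p$ comes from. For $p<2$ the proof is a change of density in the spirit of Lewis and Maurey. For $p>2$ it uses the convexity of $\Gamma\mapsto\gamma(\Gamma^{-1/2}F)$, an idea that appears in \cite{DNTT}.

\begin{lemma}
\label{position}
Let $F\subset\R^D$ be a body with $\epsilon_k(F)_p\le k^{-\alpha_p}$ for all $k\ge1$. Then there is an invertible matrix $A$, with rows $a_1,\dots,a_D$, such that $\gamma(A^{-1}F)\lesssim\log^3D$ and
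\begin{itemize}
\item if $p\le2$, then $\|Ah\|_p\le|h|$ for all $h\in\R^D$;
\item if $p>2$, then $\big\|(|Pa_i|)_{i=1}^D\big\|_p\le({\rm rank}\,P)^{1/p}$ for all orthogonal projections $P\ne0$.
\end{itemize}
\end{lemma}
\noindent{\bf Proof:}
For $p=2$, we take $A=I$ and apply (\ref{dual}) and Lemma \ref{sing}.

\medskip
{\it The case $p<2$.} Let $1/r=1/p-1/2$. Consider the diagonal matrices $A$ with entries $c_i>0$ such that $\sum_ic_i^r=1$. By H\"older's inequality, they all satisfy $\|Ah\|_p\le|h|$. We choose one that minimizes $\lambda:=\gamma(A^{-1}F)$. It exists, since $\gamma(A^{-1}F)\to\infty$ as $\min_i c_i\to0$.

Let $H$ be the support function of $F_0:=A^{-1}F$, and let $M:=\E[\nabla H(g)g^T]\in\cS(F_0)$. By Gaussian integration by parts, $M$ is the Hessian at $0$ of the convex function $u\mapsto\E H(g+u)$. So $M$ is symmetric and positive semidefinite. By Euler's identity, $\tr M=\lambda$. If each $c_i$ is replaced by $c_ie^{-t_i}$, the Gaussian width becomes $\E H(e^{t_1}g_1,\dots,e^{t_D}g_D)$, whose gradient at $t=0$ is $(M_{ii})_i$. The Lagrange condition is therefore
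$$
M_{ii}=\lambda c_i^r,\qquad i=1,\dots,D.
$$

Since $\tr M=\lambda$, there is a $k$ with $s_k(M)\ge\lambda/(kh_D)$. Let $P$ be the orthogonal projection onto the span of the first $k$ eigenvectors of $M$. Then $P\preceq M/s_k(M)$, so the variance $P_{ii}$ of $(Pg)_i$ is at most $kh_Dc_i^r$. If $p'$ is the conjugate exponent, then $\|(c_i^{r/2-1})_i\|_{p'}=1$, and hence
$$
\gamma(PA^{-1}B_p)=\E\|A^{-1}Pg\|_{p'}\le\E\max_ic_i^{-r/2}|(Pg)_i|\lesssim\sqrt k\,\log D.
$$
Theorem \ref{known}(i) gives $\epsilon_k(PA^{-1}B_p)_2\lesssim\log D$, and then (\ref{E1}) gives $\epsilon_{2k}(PF_0)_2\lesssim k^{-1/2}\log D$. By Lemma \ref{sing},
$$
\lambda/(kh_D)\le s_k(PM)\lesssim k^{-1}\log^2D,
$$
which is the required bound on $\lambda$.

\medskip
{\it The case $p>2$.} Let $1/r=1/2-1/p$, so that $r\ge2$ and $\alpha_p=1/2+1/r$. To a probability vector $\mu\in\R^D$ we associate the matrix $\omega:={\rm diag}(\mu_i^{1/r})$. By the duality between $\ell_{p/2}$ and $\ell_{r/2}$,
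\begin{equation}
\label{holder}
\|z\|_p=\max_\mu|\omega z|,\qquad z\in\R^D.
\end{equation}

We first fix a $\mu$ with positive entries. By (\ref{holder}) and Lemma \ref{sing}, $s_k(\omega S)\lesssim k^{-1-1/r}\log D$ for all $S\in\cS(F)$. Consider the compact convex set of symmetric matrices $B$ with
$$
I\preceq B\preceq(Dh_D)^{1/r}I,\qquad\tr B^{-r}\le1.
$$
Given $S$, this set contains the matrix $B$ that has the eigenvalue $(kh_D)^{1/r}$ on the $k$-th left singular vector of $\omega S$. For this matrix,
$$
\tr(B\omega S)\le\sum_{k=1}^D(kh_D)^{1/r}s_k(\omega S)\le\Lambda:=C\log^3D.
$$
By the minimax theorem and (\ref{dual}), a single $B$ from the set satisfies $\gamma(B\omega F)\le\Lambda$.

We now remove the dependence on $\mu$. Let $\mathcal A$ be the set of positive definite matrices $\Gamma$ with $\gamma(\Gamma^{-1/2}F)\le\Lambda$. For invertible $S$, the function
$$
\Gamma\mapsto\|\Gamma^{-1/2}S\|_{(1)}=\tr\,(S^{-1}\Gamma S^{-T})^{-1/2}
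$$
is convex, because $t^{-1/2}$ is convex. By continuity, $\|\Gamma^{-1/2}S\|_{(1)}$ is convex in $\Gamma$ for every $S$. In view of (\ref{dual}), the set $\mathcal A$ is convex. The function
$$
\varphi(\Gamma,\mu):=\tr\,(\omega\Gamma\omega)^{r/2}=\tr\,\big(\Gamma^{1/2}\,{\rm diag}(\mu)^{2/r}\,\Gamma^{1/2}\big)^{r/2}
$$
is convex in $\Gamma$. By Theorem \ref{known}(iv), it is concave in $\mu$.

If $\mu$ has positive entries and $B$ is the matrix found above, then $\Gamma:=(\omega B^2\omega)^{-1}$ belongs to $\mathcal A$, and $\varphi(\Gamma,\mu)=\tr B^{-r}\le1$. For a general $\mu$, concavity gives $\varphi(\Gamma,\mu)\le2\varphi(\Gamma,\mu')$, where $\mu'$ is the average of $\mu$ and the uniform probability vector. Thus $\inf_{\Gamma\in\mathcal A}\varphi(\Gamma,\mu)\le2$ for all $\mu$. By the minimax theorem, a single $\Gamma\in\mathcal A$ satisfies $\varphi(\Gamma,\mu)\le3$ for all $\mu$.

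Let $A:=3^{-1/r}\Gamma^{1/2}$. Then $\gamma(A^{-1}F)\le3\Lambda$, and $\|\omega A\|_{(r)}\le1$ for all $\mu$. For a projection $P$ of rank $k$, (\ref{holder}) yields
$$
\big\|(|Pa_i|)_i\big\|_p=\max_\mu\|\omega AP\|_{(2)}\le k^{1/2-1/r}\max_\mu\|\omega AP\|_{(r)}\le k^{1/p},
$$
as required. \hfill$\Box$
\bigskip

For $p>2$ we need one nonlinear operation, the soft thresholding of \cite{D},
$$
\Theta(v,\tau):=(v-\tau)_+-(-v-\tau)_+,\qquad\tau\ge0.
$$
It is applied to vectors coordinatewise. If $|v-u|\le\tau$, then $\Theta(v,\tau)$ lies between $0$ and $u$, and
\begin{equation}
\label{soft}
|\Theta(v,\tau)-u|\le\min\{|u|,2\tau\}.
\end{equation}

\begin{theorem}
\label{structure}
Let $1\le p\le\infty$, $b,N\in\mathbb N$, $\epsilon>0$, and let $K\subset\R^D$ be a body such that
$$
\epsilon_k(K)_p\le\epsilon\,(N/k)^{\alpha_p},\qquad k\ge N.
$$
Then there are a set $T\subset K$ of at most $2^b$ points, an integer $0\le J\le1+\log D$, subspaces $V_0,\dots,V_J$ of dimension at most $2N$, and nonnegative vectors $\tau_1,\dots,\tau_J$ with the following property. For every $f\in K$, there are $t\in T$ and $v_j\in V_j$ such that
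$$
\Big\|f-t-v_0-\sum_{j=1}^J\Theta(v_j,\tau_j)\Big\|_p\lesssim\epsilon\,\sqrt{N/b}\;\log^7D.
$$
The entries of $t$, $v_j$ and $\tau_j$ are bounded by $C(\max_{y\in K}\|y\|_\infty+\epsilon N\log^6D)$.
\end{theorem}
\noindent{\bf Proof:}
We may assume that $\epsilon=1$. The body $F:=K\cap B_p$ satisfies $\epsilon_k(F)_p\le(N/k)^{\alpha_p}$ for all $k\ge1$. Let $A$ be the matrix given by Lemma \ref{position} for $N^{-\alpha_p}F$, so that
$$
\lambda:=\gamma(A^{-1}F)\lesssim N^{\alpha_p}\log^3D.
$$
The set $K$ is the union of $2^N$ subsets of diameter at most $3$. Differences of points from one subset lie in $2K\cap3B_p\subset3F$. So $K$ is covered by $2^N$ translates of $3F$. By Theorem \ref{known}(i), the body $K_0:=A^{-1}K$ satisfies $\epsilon_{2k}(K_0)_2\lesssim\lambda/\sqrt k$ for $k\ge N$. Lemma \ref{sing} now gives
\begin{equation}
\label{tail}
\sum_{k>N}s_k(S)\lesssim\lambda\log^2D,\qquad S\in\cS(K_0).
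\end{equation}

Consider the compact convex set of matrices $0\preceq B\preceq I$ with $\tr(I-B)\le N$. Given $S$, it contains the orthogonal projection $B$ that annihilates the first $\min\{N,D\}$ left singular vectors of $S$. For this $B$, the sum in (\ref{tail}) bounds $\tr(BS)$. By the minimax theorem and (\ref{dual}), a single $B$ from the set satisfies $\gamma(BK_0)\lesssim\lambda\log^2D$.

Let $P$ be the spectral projection of this $B$ for the interval $[1/2,1]$. Then $\dim\ker P\le2N$, and $|Py|\le2|By|$ for all $y$. By Theorem \ref{known}(i), there is a set $T\subset K$ of at most $2^b$ points such that for every $f\in K$, some $t\in T$ satisfies
$$
|PA^{-1}(f-t)|\le\Delta:=Cb^{-1/2}N^{\alpha_p}\log^5D.
$$
With $V_0:=A(\ker P)$, this means that
\begin{equation}
\label{split}
f=t+v_0+\Delta\,Ah,\qquad v_0\in V_0,\quad|h|\le1.
\end{equation}
If $p\le2$, then $\|Ah\|_p\le1$ and $\alpha_p=1/2$, so the required estimate holds with $J=0$.

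Let $2<p<\infty$. It remains to approximate $Ah$. We define a decreasing sequence of orthogonal projections, starting from $P_1:=I$. Given $P_j\ne0$, let
$$
G_j:=\sum_{i=1}^D|P_ja_i|^{p-2}(P_ja_i)(P_ja_i)^T,
$$
and let $P_{j+1}$ be the spectral projection of $G_j$ for $(2,\infty)$. Lemma \ref{position} gives $\tr G_j\le{\rm rank}\,P_j$, and hence ${\rm rank}\,P_{j+1}<\frac12{\rm rank}\,P_j$. So $P_{J+1}=0$ for some $J\le1+\log D$. We set $h_j:=(P_j-P_{j+1})h$ and $u_j:=Ah_j$. Then $Ah=\sum_ju_j$, the entries of $u_j$ are $u_{j,i}=\langle P_ja_i,h_j\rangle$, and
\begin{equation}
\label{energy}
\sum_i|P_ja_i|^{p-2}u_{j,i}^2=\langle G_jh_j,h_j\rangle\le2.
\end{equation}
We apply Theorem \ref{known}(iii) to the vectors $P_ja_i$. It gives a subspace $V_j$ of dimension at most $N$, independent of $h$, and a vector $v_j\in V_j$ with
$$
|v_{j,i}-u_{j,i}|\le\tau_{j,i}:=C|P_ja_i|\sqrt{(\log D)/N}.
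$$
It follows from (\ref{soft}) and (\ref{energy}) that
$$
\|\Theta(v_j,\tau_j)-u_j\|_p\le\Big(\sum_iu_{j,i}^2(2\tau_{j,i})^{p-2}\Big)^{1/p}\lesssim\Big(\frac{\log D}N\Big)^{1/2-1/p}.
$$
Lemma \ref{position}, applied to projections of rank one, shows that $|a_i|\le1$ whenever $p>2$. So for $p=\infty$ the same bound follows from (\ref{soft}), with $J=1$, $P_1=I$ and $P_2=0$.

Finally, we multiply $v_j$ and $\tau_j$, $j\ge1$, by $\Delta$, and use (\ref{split}). Since $\alpha_p=1-1/p$, the total error is at most
$$
CJ\Delta\Big(\frac{\log D}N\Big)^{1/2-1/p}\lesssim\sqrt{N/b}\;\log^7D.
$$
The bound on the entries follows from (\ref{split}), the formula for $\tau_j$, and the inequality $\|Ay\|_\infty\le|y|$, which holds for every $p$. \hfill$\Box$

\section{Feed-forward NNs can read tables}
\label{S4}
Let $R\ge2$ be a power of two. An {\it $R$-array} is a real vector $z=(z_k)$ indexed by $k\in\{0,\dots,R-1\}^d$. For $f\in L_p(\Omega)$, we denote by $Q_Rf$ the array of the averages of $f$ over the cubes $(k+\Omega)/R$. The map $R^{-d/p}Q_R$ is a contraction from $L_p(\Omega)$ to $\ell_p^{R^d}$.

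We say that a function $\Phi$ {\it follows} the array $z$ if, for every $x\in\Omega$, the value $\Phi(x)$ lies between the smallest and the largest of the entries $z_k$ with $\|k-Rx\|_\infty\le1$. In this case,
\begin{equation}
\label{follow}
\|f-\Phi\|_{L_p(\Omega)}\lesssim R^{-d/p}\|z-Q_Rf\|_p+R^{-s}\|f\|_{s,p}.
\end{equation}
Indeed, we have
$$
|f(x)-\Phi(x)|\le\max_{\|k-Rx\|_\infty\le1}|z_k-(Q_Rf)_k|+R^d\int_{\|h\|_\infty\le2/R,\ x+h\in\Omega}|f(x+h)-f(x)|\,dh.
$$
Each $k$ enters the maximum on a set of measure at most $(2/R)^d$, and Minkowski's inequality applies to the integral.

\begin{theorem}
\label{tables}
For each $b\in\mathbb N$, let $\cD_b$ be a family of at most $2^b$ arrays. Assume that each of them is an $R$-array for some $R\le2^b$ and has entries bounded by $2^b$. Then there is a $1$-Lipschitz function $\sigma$, equal to the ReLU outside $[-2,-1]$, with the following property. Let $W\ge2$ be a power of two, let $m,r,b\in\mathbb N$ satisfy $mWr\le2^b\le W^r$, and let
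\begin{equation}
\label{form}
z=\sum_{j=1}^m\pm(z^{(j)})_+,
\end{equation}
where each $z^{(j)}$ is a sum of at most $Wr$ arrays from $\cD_b$, all with the same $R$. Then $z$ is followed by the output of an NN with activation function $\sigma$ and parameters bounded by $1$. With $C=C(d)$, this NN can be chosen to satisfy either one of the following conditions:
\begin{itemize}
\item[{\rm (a)}] it has depth at most $Cr$ and at most $Cm^2Wr$ parameters;
\item[{\rm (b)}] it has depth at most $Cmr$ and width at most $CW$.
\end{itemize}
\end{theorem}
\noindent{\bf Proof:}
{\it The activation function.} We number the arrays of $\cD_b$ by integers $0\le\nu<2^b$. If the $\nu$-th of them is an $R$-array $y$, we introduce the nodes
$$
t(b,\nu,k):=-2+2^{-b}+2^{-2b-1}\Big(\nu+\sum_{i=1}^dk_i(2R)^{-i}\Big),\qquad k\in\{0,\dots,R\}^d.
$$
They lie in $-2+2^{-b}[1,3/2)$. Each of them is at distance at least $\Delta_b:=2^{-2b-1-(b+1)d}$ from $-2$, from $-1$, and from all other nodes, including those with a different $b$. We set
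$$
\sigma(t(b,\nu,k)):=\mu_b\,y_{k'},\qquad\mu_b:=2^{-b-1}\Delta_b,\qquad k_i':=\min\{k_i,R-1\}.
$$
These values are bounded by $\Delta_b/2$. We interpolate linearly between the nodes and the zero values at $-2$ and $-1$, and we set $\sigma(t):=t_+$ elsewhere. The resulting function is $1$-Lipschitz.

\medskip
{\it Basic operations.} For now we allow parameters bounded by $C=C(d)$. We have $\sigma(t)=t$ for $t\ge0$, and $t_+=C\sigma(t/C)$ for $|t|\le C$. Thus ReLU operations on bounded quantities are available. Also, a quantity that is nonnegative or bounded can be passed through a layer by at most two neurons.

The first layer of the NN stores $x$. The remaining layers are grouped into {\it blocks}. A block is a layer of width at most $CW$, followed by a layer of width at most $C$ that stores the results. It has at most $CW$ parameters. Let $\zeta(t):={\rm dist}(t,\mathbb Z)$, and let $M\le W$ be a positive integer. One block can do any of the following, for a bounded number of stored quantities $u$ at once:
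\begin{itemize}
\item multiply $u\ge0$ by $M$, by adding $M$ copies of it;
\item compute $\zeta(Mu)/M$ for $u\in[0,2]$, which is a combination of $4M$ ReLUs with coefficients bounded by $2$;
\item add $W$ terms $\sigma(c+c'u)$, with bounded $c$ and $c'$, to a bounded running sum.
\end{itemize}
The number $R\le W^r$ is a product of at most $r$ powers of two that do not exceed $W$, and $\zeta(M\zeta(t))=\zeta(Mt)$. So, as in \cite{T}, $2r$ blocks compute $\zeta(Ru)$ for $u\in[0,2]$. Similarly, $1/\mu_b$ is a power of two not exceeding $W^{(2d+5)r}$, so $Cr$ blocks multiply a nonnegative number by $1/\mu_b$.

\medskip
{\it Addresses.} Let $q:=2d+1$ and
$$
\pi(t):=\sum_{j=0}^{q-1}j\,\big(1/q-\zeta(t-j/q)\big)_+.
$$
This function is $1$-periodic. It equals $t$ on $[0,1-1/q]$ and decreases linearly to $0$ on $[1-1/q,1]$. For $e=0,\dots,q-1$, we define
$$
a_e(x):=\sum_{i=1}^d\big(t_i-\pi(t_i)\big)(2R)^{-i}\in[0,1),\qquad t_i:=Rx_i+e/q.
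$$
All $a_e(x)$ are obtained from $x$ and the numbers $\zeta(R(x_i+j/(qR)))$, $0\le j<q$, by a ReLU network of bounded size with bounded parameters. Hence they are computed by $Cr$ blocks.

We call $e$ {\it good} for $x$ if the fractional parts of $t_1,\dots,t_d$ are all at most $1-1/q$. Each coordinate excludes at most one $e$, so at least $d+1$ values of $e$ are good. For a good $e$, we have $t_i-\pi(t_i)=k_i:=\lfloor t_i\rfloor$, and $\|k'-Rx\|_\infty\le1$.

\medskip
{\it Reading the tables.} For each $j$, we use $r$ blocks to compute the sums
$$
S_{j,e}:=\sum_\nu\sigma\big(-2+2^{-b}+2^{-2b-1}(\nu+a_e(x))\big),\qquad e=0,\dots,q-1,
$$
where $\nu$ runs over the numbers of the terms of $z^{(j)}$. We then form $Y_e:=\sum_j\pm(S_{j,e})_+$, with the signs from (\ref{form}). Each term of $S_{j,e}$ is at most $2^{1-b}$ in absolute value, and $mWr\le2^b$. So all partial sums are bounded by $2$. If $e$ is good, then $Y_e=\mu_bz_{k'}$.

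Following \cite{LSYZ,S}, we remove the other values by taking the median $Y$ of $Y_0,\dots,Y_{2d}$, which needs a ReLU network of bounded size. The good values form a majority, so $Y/\mu_b$ follows $z$. We obtain $Y/\mu_b$ by multiplying $Y_+$ and $(-Y)_+$ by $1/\mu_b$ and subtracting. If the $m$ indices $j$ are treated side by side, all widths are multiplied by at most $m$, and we get (a). If they are treated one after another, we get (b).

\medskip
{\it The bound on the parameters.} Let the integer $C$ bound all parameters. We replace every neuron by $C$ copies and divide its outgoing weights by $C$. We also add to each layer $C$ neurons with the constant output $\sigma(1)=1$, and use them to form the biases of the next layer. The first layer only stores $x$, so all parameters are now bounded by $1$. \hfill$\Box$

\section{Estimates from above for neural network approximation}
\label{S5}
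We now combine Theorems \ref{structure} and \ref{tables}. The rate $\rho(n,\ell)$ is defined in (\ref{rate}).

\begin{theorem}
\label{above}
Let $1\le p\le\infty$, $\alpha>0$, and let $\K\subset L_p(\Omega)$ be a regular convex class with
$$
\epsilon_k(\K)_{L_p}\lesssim k^{-\alpha},\qquad k\in\mathbb N.
$$
Then there are a $1$-Lipschitz function $\sigma$, equal to the ReLU outside $[-2,-1]$, and constants $C,\ell_0$ such that
$$
E(\K,\Sigma_{n,\ell}(\sigma;1))_{L_p}\le C\rho(n,\ell)\,[\log n]^C,\qquad\ell_0\le\ell\le n.
$$
Moreover, for a width $W_*$ that depends only on $d$,
$$
E(\K,\Sigma(W_*,\ell,\sigma;1))_{L_p}\le C\rho(\ell,\ell)\,[\log\ell]^C,\qquad\ell\ge\ell_0.
$$
If $\alpha<\alpha_p$, neither the convexity nor the logarithmic factors are needed.
\end{theorem}
\noindent{\bf Proof:}
Let $\K$ be bounded in $\|\cdot\|_{s,p}$.

\medskip
{\it The case $\alpha<\alpha_p$.} For large $b$, let $R$ be the least power of two with $R\ge b^{\alpha/s}$. Let $\cD_b$ consist of the arrays $\pm Q_Rt$, where $t$ runs over a $Cb^{-\alpha}$-net of at most $2^{b-1}$ points of $\K$. For small $b$, let $\cD_b$ be empty. We apply Theorem \ref{tables}(b) to $z=(Q_Rt)_+-(-Q_Rt)_+$, with $m=W=2$ and $r=b$. By (\ref{follow}), an NN of bounded width and depth $Cb$ gives the error $Cb^{-\alpha}$. Both estimates follow if we take $b=\lfloor c\ell\rfloor$ with a small $c>0$.

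\medskip
{\it The case $\alpha\ge\alpha_p$: the tables.} For any $f_0\in\K$, the absolutely convex hull of $\K$ lies in $[-1,1]f_0+(\K-\K)$. By (\ref{E1}), we may therefore assume that $\K=-\K$.

For an integer $N\ge2$, let $R$ be the least power of two with $R\ge N^{\alpha/s}$, and let $D:=R^d$. Then $\log D\lesssim\log N$. We add a sufficiently small ball to $R^{-d/p}Q_R\K$. By (\ref{E1}) and (\ref{E2}), this gives a body $K\subset\R^D$ with
$$
\epsilon_k(K)_p\lesssim k^{-\alpha}\le N^{-\alpha}(N/k)^{\alpha_p},\qquad k\ge N.
$$
For $b\ge3$, we apply Theorem \ref{structure} with $\epsilon\asymp N^{-\alpha}$ and with $\beta:=\lfloor b/3\rfloor$ in place of $b$, and we multiply all resulting vectors by $R^{d/p}$. For each $f\in\K$, we obtain an array
\begin{equation}
\label{z}
z=t+v_0+\sum_{j=1}^J\Theta(v_j,\tau_j),\qquad R^{-d/p}\|z-Q_Rf\|_p\lesssim N^{1/2-\alpha}b^{-1/2}\log^7N.
\end{equation}
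There is an integer $\kappa\ge\alpha+2$, independent of $N$, $b$ and $f$, such that $N^\kappa$ bounds $R$, $2J+2$, and all entries of $t$, $v_j$ and $\tau_j$.

In each $V_j$ we choose an Auerbach basis for the norm $\|\cdot\|_\infty$, that is, a basis of unit vectors whose coefficient functionals have norm one. We round the coefficients of $v_j$ to multiples of $N^{-\kappa}$. This changes the entries of $z$ by at most $2(J+1)N^{1-\kappa}\lesssim N^{-\alpha}$. Each coefficient now takes at most $N^{2\kappa+2}$ values.

Assume that $N^{2\kappa+2}\le2^\beta$. We split each basis into groups of $\lfloor\beta/((2\kappa+2)\log N)\rfloor$ vectors, the last group possibly being smaller. One group produces at most $2^\beta$ linear combinations with rounded coefficients, and their entries are bounded by $2N^{\kappa+1}\le2^b$.

Let $\cD_b$ consist of all these combinations, the points of $T$, and the vectors $\tau_j$, taken with both signs and for all $N\ge2$ with $N^{2\kappa+2}\le2^\beta$. One $N$ contributes at most
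$$
2(J+1)(2N+1)2^\beta\le2^{2\beta}
$$
arrays, and there are at most $2^\beta$ values of $N$. So the families $\cD_b$ satisfy the assumptions of Theorem \ref{tables}. Let $\sigma$ be the function given by that theorem.

The rounded array (\ref{z}) has the form (\ref{form}), where the $z^{(j)}$ are the arrays $\pm(t+v_0)$ and $\pm v_j-\tau_j$. We have thus found a constant $C_1$ with the following property. If $N\ge b\ge C_1\log N$ and $N\ge2$, then for each $f\in\K$ there is an array (\ref{form}) such that $m\le C_1\log N$, each $z^{(j)}$ is a sum of at most
\begin{equation}
\label{terms}
2+C_1b^{-1}N\log N
\end{equation}
arrays from $\cD_b$, and, by (\ref{follow}), every $\Phi$ that follows it satisfies
\begin{equation}
\label{err}
\|f-\Phi\|_{L_p(\Omega)}\lesssim N^{1/2-\alpha}b^{-1/2}\log^7N.
\end{equation}

\medskip
{\it The case $\alpha\ge\alpha_p$: the architecture.} Let $\ell_0\le\ell\le n$ with a large $\ell_0$, and let $C_2$ be the constant from Theorem \ref{tables}. We set
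$$
n':=\lfloor n/\log^3n\rfloor,\qquad r:=\min\{\lfloor\ell/C_2\rfloor,\lfloor n'/2\rfloor\}.
$$
Let $W\ge2$ be the largest power of two with $Wr\le n'$, and let
$$
b:=r\log W,\qquad N:=\lfloor n'b/\log^2n\rfloor.
$$
Then $Wr>n'/2$ and $b\le N\le n^2$.

If $W\ge\sqrt n$, then $b\ge\frac r2\log n$. Otherwise, $b\ge r\ge n'/(2\sqrt n)$. So $b/\log n$ is as large as we wish if $\ell_0$ is large. In particular, $b\ge C_1\log N$ and $mWr\le2^b=W^r$. The number (\ref{terms}) is $O(n'/\log n)$, and hence at most $Wr$.

Theorem \ref{tables}(a) now gives an NN of depth at most $\ell$. It has $O(n'\log^2n)$ parameters, which is at most $n$. Since $b\ge r\gtrsim\ell/\log^3n$, the error (\ref{err}) is at most $C\ell^{-\alpha}n^{1/2-\alpha}[\log n]^C$.

For the second estimate, we take $W=2$, $r=b=\lfloor\ell/\log^2\ell\rfloor$ and $N=\lfloor b^2/\log^2\ell\rfloor$. The same conditions hold for large $\ell$. Theorem \ref{tables}(b) gives an NN of width at most $2C_2$ and depth at most $\ell$, and the error (\ref{err}) is at most $C\ell^{1/2-2\alpha}[\log\ell]^C$. \hfill$\Box$

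\begin{remark}
\label{linear}
Suppose that a regular class has Kolmogorov widths $d_k(\K)_{L_p}\lesssim k^{-\alpha}$ for some $\alpha>0$. Then {\rm(\ref{z})} holds with $t=0$, $J=0$ and the error $CN^{-\alpha}$, and the rest of the proof gives the rate $(n\ell)^{-\alpha}[\log n]^C$. Thus the bound {\rm(\ref{PWbound})} is attained, modulo logarithmic factors, on every regular class whose entropy numbers and Kolmogorov widths both have order $k^{-\alpha}$.
\end{remark}

\section{Estimates from below for all Lipschitz activation functions}
\label{S6}
In this section, we show that the rate $\rho(n,\ell)$ cannot be improved.

\begin{theorem}
\label{below}
Let $1\le p\le\infty$ and $\alpha,\delta,\eta>0$. There is a regular convex class $\K\subset L_p(\Omega)$ with $\epsilon_k(\K)_{L_p}\asymp k^{-\alpha}$ such that, for all $n\ge2$ and $1\le\ell\le n$,
$$
\inf_{\sigma:\ L(\sigma)\le n^\delta}E(\K,\Sigma_{n,\ell}(\sigma;n^\delta))_{L_p}\gtrsim\min\{\rho(n,\ell),n^{-\eta}\}\,[\log n]^{-4\alpha-4}.
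$$
\end{theorem}

The number $\eta$ can be arbitrarily small. If $\alpha\ge\alpha_p$ and $\eta\le\alpha-1/2$, the minimum equals $\rho(n,\ell)$ for all $\ell$. In every case, it equals $\rho(n,\ell)$ when $\ell\ge n^{\eta/\alpha}$. The term $n^{-\eta}$ cannot be dropped in general, since by Remark \ref{linear} each regular class is approximated at some power rate with fixed depth.

We need two lemmas. The first extends the Lipschitz estimate of \cite[Theorem 3.1]{PW} by treating the activation function as one more variable.

\begin{lemma}
\label{cover}
For $n\ge2$ and $1\le\ell\le n$, there are an integer $\beta\asymp\ell\log n$ and a family of at most $2^{2^\beta}$ subsets of $C(\Omega)$, each with at most $2^{n\beta}$ elements, with the following property. If $L(\sigma)\le n^\delta$, then $\Sigma_{n,\ell}(\sigma;n^\delta)$ lies within uniform distance $n^{-\delta}$ of one of these subsets.
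\end{lemma}
\noindent{\bf Proof:}
We fix the widths and set $H:=2n^{2\delta+1}$. A neuron has at most $n$ incoming parameters. By induction, the arguments and the values of $\sigma$ in layer $j$ are bounded by $H^j$.

Consider two parameter vectors whose entries differ by at most $t$, and two admissible activation functions that differ by at most $t$ on $[-H^\ell,H^\ell]$. The largest difference $e_j$ between the corresponding values in layer $j$ satisfies $e_0=0$ and
$$
e_j\le n^\delta\big(n^{1+\delta}e_{j-1}+ntH^{j-1}\big)+t\le He_{j-1}+tH^j.
$$
The same bound holds for the output layer. So the two outputs differ by at most $(\ell+1)tH^{\ell+1}$. We choose $t$ so that this equals $n^{-\delta}$. Then $\log(1/t)\lesssim\ell\log n$.

The admissible activation functions contain a $t$-net on $[-H^\ell,H^\ell]$ with at most $2^{Cn^\delta H^\ell/t}$ elements. For each of these elements, we collect the outputs of all architectures, with parameters from a $t$-net of the parameter cube. There are at most $(n+1)^\ell(3n^\delta/t)^n$ such outputs. The lemma follows with $\beta=\lceil C\ell\log n\rceil$. \hfill$\Box$
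\bigskip

The second lemma provides polytopes with small entropy numbers and too many vertices for any activation function. Let $N\ge b\ge1$ and $q\ge16$ be integers, and let $D:=Nq$. We view $\R^D$ as the space of $N\times q$ matrices, with the norm $\|z\|_*:=N^{-1/p}\|z\|_p$. Let $\Xi$ be the set of zero-one matrices with exactly one $1$ in each row.

Let $\phi_1,\dots,\phi_D$ be the hat functions of the variable $x_1$ on the intervals $[(\nu-1)/D,\nu/D]$, normalized by $\|\phi_\nu\|_{L_p}=N^{-1/p}$. The map $z\mapsto\sum_\nu z_\nu\phi_\nu$ is an isometry of $(\R^D,\|\cdot\|_*)$ into $L_p(\Omega)$, and we identify $z$ with its image. Since $\|\partial_1z\|_{L_p}\le4D\|z\|_*$, we have
\begin{equation}
\label{bern}
\|z\|_{s,p}\lesssim D^s\|z\|_*,\qquad0<s\le1.
\end{equation}

\begin{lemma}
\label{polytope}
Consider a family of at most $2^{2^{b-1}}$ subsets of $L_p(\Omega)$, each with at most $2^{N-1}$ elements. There are $\xi^1,\dots,\xi^{2^b}\in\Xi$ such that each subset from the family is at distance at least $1/2$ from some $\xi^i$, and the absolutely convex hull $F$ of these points satisfies, for all $k\ge0$,
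\begin{align}
\epsilon_k(F)_*&\lesssim\min\Big\{1,\frac{b\log D}{k+1}\Big\}^{1/2},\label{maurey}\\
\epsilon_k(F)_*&\lesssim\min\Big\{1,\frac{b\log D}{k+1}\Big\}^{1-1/p}+\Big(\frac Nq\Big)^{1-1/p}.\label{sparse}
\end{align}
\end{lemma}
\noindent{\bf Proof:}
We choose the $\xi^i$ independently and uniformly from $\Xi$.

Two points of $\Xi$ at distance less than $1$ agree in more than $N/2$ rows. So an open ball of radius $1/2$ contains at most a fraction $2^Nq^{-N/2}\le2^{-N}$ of $\Xi$. For one subset from the family, all the $\xi^i$ are at distance less than $1/2$ from it with probability at most $2^{-2^b}$. Hence the first property fails with probability at most $2^{-2^{b-1}}\le1/2$.

Next, we fix $m\le q/N$ indices and reveal the $mN$ ones of the corresponding matrices one by one. Each falls on an occupied position with conditional probability at most $m/q\le1/N$. The number $Y$ of such repetitions therefore satisfies $\E2^Y\le(1+1/N)^{mN}\le e^m$. The probability that $Y\ge(b+5)m$ for some $m$ and some choice of indices is at most
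$$
\sum_{m\ge1}2^{bm}e^m2^{-(b+5)m}<1/10.
$$
We can thus fix points that have the first property and satisfy
\begin{equation}
\label{expand}
\sum_{i\in\mathcal I}\#(Z\cap{\rm supp}\,\xi^i)\le\#Z+(b+5)m
\end{equation}
for all sets $Z$ of positions and all sets $\mathcal I$ of at most $m\le q/N$ indices.

The estimate (\ref{maurey}) follows from Maurey's empirical method. Every $f\in F$ is the expectation of a random point of the form $\pm\xi^i$. By Hoeffding's inequality, some average of $m$ such points is within $C\sqrt{(\log D)/m}$ of $f$ in $\|\cdot\|_\infty$. There are at most $2^{(b+1)m}$ such averages, and $F$ lies in the unit ball. This proves (\ref{maurey}) with a constant proportional to $q^{1/p}$. We state and use (\ref{maurey}) with this dependence on $q$, and only for $q=16$. The constant in (\ref{sparse}) is absolute.

To prove (\ref{sparse}), let $f=\sum_i\lambda_i\xi^i$ with $\sum_i|\lambda_i|\le1$, and let $1\le m\le q/N$. Fewer than $m$ coefficients exceed $1/m$ in absolute value. Let $h$ be the sum of the other terms, and let $Z$ be the set of positions where $|h|>2/m$. By (\ref{expand}),
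$$
\frac2m\#Z\le\sum_{|\lambda_i|\le1/m}|\lambda_i|\,\#(Z\cap{\rm supp}\,\xi^i)\le\frac1m\big(\#Z+(b+5)m\big).
$$
So $\#Z\le(b+5)m$. Since $\|h\|_1\le N$, the restriction of $h$ to the complement of $Z$ has $\|\cdot\|_*$-norm at most $(2/m)^{1-1/p}$.

Up to this error, $f$ is a combination of at most $m$ points $\xi^i$ and $(b+5)m$ coordinate vectors, with coefficients in $[-1,1]$. Rounding the coefficients to multiples of $D^{-3}$ adds the error $O(1/D)$ and leaves at most $2^{Cbm\log D}$ combinations. We take the largest $m\le q/N$ with $Cbm\log D\le k$. If there is no such $m$, then (\ref{sparse}) is trivial. \hfill$\Box$
\bigskip

\noindent{\bf Proof of Theorem \ref{below}:}
We may assume that $\delta\ge2\alpha+\eta+1$. Let $n=2^i$ and $\ell=2^j$, where $0\le j\le i$ and $i\ge i_0$ for a large $i_0$. With $\beta$ from Lemma \ref{cover}, we set
$$
b:=\beta+1,\qquad N:=n\beta+1,\qquad a_{ij}:=\min\{\rho(n,\ell),n^{-\eta}\}\,i^{-4\alpha-4}.
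$$
If $p>2$ and $\alpha<\alpha_p$, we take $q:=N^\kappa$, where the integer $\kappa$ satisfies $(\kappa+1)\alpha\le(\kappa-1)\alpha_p$. Then $(N/q)^{1-1/p}\le D^{-\alpha}$. In all other cases we take $q:=16$.

We apply Lemma \ref{polytope} to the sets from Lemma \ref{cover}, divided by $a_{ij}$, and we put $\K_{ij}:=a_{ij}F$. For every $\sigma$ with $L(\sigma)\le n^\delta$,
\begin{equation}
\label{hard}
E(\K_{ij},\Sigma_{n,\ell}(\sigma;n^\delta))_{L_p}\ge a_{ij}/2-n^{-\delta}\ge a_{ij}/4.
\end{equation}

We now estimate the entropy numbers of $F$. By (\ref{E1}) and (\ref{E2}), $\epsilon_k(F)_*\le4\cdot2^{-(k-D)/D}\epsilon_D(F)_*$ for $k\ge D$. So $\sup_k(k+1)^\alpha\epsilon_k(F)_*$ is comparable to the maximum over $k\le D$. If $q=N^\kappa$, this maximum is $O(b^\alpha\log D)$ by (\ref{sparse}). If $q=16$, it is $O(b^\alpha(N/b)^{(\alpha-1/2)_+}\log D)$ by (\ref{maurey}). Since $b\asymp\ell i$, $N/b\asymp n$ and $\log D\asymp i$, in both cases it is $O(i^{\alpha+1}/\rho(n,\ell))$. Therefore,
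\begin{equation}
\label{block}
\epsilon_k(\K_{ij})_{L_p}\lesssim i^{-3\alpha-3}(k+1)^{-\alpha},\qquad k\ge0.
\end{equation}

Let $\mathcal U$ be the unit ball of the H\"older space of order $\alpha$ in the variable $x_1$. It is classical that $\epsilon_k(\mathcal U)_{L_p}\asymp k^{-\alpha}$, see \cite[Chapter 15]{LGM}. We define $\K$ as the closure of the Minkowski sum
$$
\mathcal U+\sum_{i\ge i_0}\sum_{j=0}^i\K_{ij}.
$$
This set is convex and contains each summand. We have $a_{ij}\le n^{-\eta}$ and $D\le n^C$, so (\ref{bern}) shows that $\K$ is bounded in $\|\cdot\|_{s,p}$ for a small $s>0$.

The integers $k_{ij}:=\lfloor k/(8i^3)\rfloor$ have sum at most $k$. By (\ref{E1}) and (\ref{block}),
$$
\epsilon_{2k}(\K)_{L_p}\le\epsilon_k(\mathcal U)_{L_p}+\sum_{i,j}\epsilon_{k_{ij}}(\K_{ij})_{L_p}\lesssim k^{-\alpha}\Big(1+\sum_{i,j}i^{-3}\Big)\lesssim k^{-\alpha}.
$$
Hence $\K$ is compact and regular. Since it contains $\mathcal U$, we have $\epsilon_k(\K)_{L_p}\asymp k^{-\alpha}$.

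The inequality (\ref{hard}) proves the theorem for the dyadic pairs $(n,\ell)$ considered. The general case follows by rounding $n$ and $\ell$ up to such a pair, which changes the right side by at most a constant factor. \hfill$\Box$

\begin{remark}
Convexity is what makes the width useful. If, in the last proof, we replace $F$ by the finite set $\{0,\xi^1,\dots,\xi^{2^b}\}$, then $\sup_k(k+1)^\alpha\epsilon_k(F)_*\lesssim b^\alpha$ for every $\alpha$. So, for regular classes that need not be convex, Theorem \ref{below} holds with $\ell^{-\alpha}$ in place of $\rho(n,\ell)$ for all $\alpha$ and $p$. The first case in the proof of Theorem \ref{above} attains this rate.
\end{remark}

\begin{remark}
In \cite{PW}, all layers have the same width $W$, and $n\asymp W^2\ell$ for $\ell>1$. Theorem \ref{below} applies to these NNs. Theorem \ref{above} matches it when $W\ge W_*$ is fixed. If $\alpha<\alpha_p$, it matches it for all $W\ge W_*$ with $\ell\ge n^{\eta/\alpha}$. In the remaining case, where $\alpha\ge\alpha_p$ and $W\to\infty$, our NNs alternate wide and narrow layers. We do not know whether the rate $\rho(n,\ell)$ can then also be reached with layers of equal width.
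\end{remark}

\begin{thebibliography}{99}
\bibitem{CP} B. Carl, A. Pajor, {\it Gelfand numbers of operators with values in a Hilbert space}, Invent. Math. 94 (1988), 479--504.
\bibitem{CL} E. Carlen, E. Lieb, {\it A Minkowski type trace inequality and strong subadditivity of quantum entropy II: convexity and concavity}, Lett. Math. Phys. 83 (2008), 107--126.
\bibitem{DNTT} D. Dadush, A. Nikolov, K. Talwar, N. Tomczak-Jaegermann, {\it Balancing vectors in any norm}, Proc. FOCS, 2018.
\bibitem{D} D. Donoho, {\it De-noising by soft-thresholding}, IEEE Trans. Inform. Theory 41 (1995), 613--627.
\bibitem{Ep} H. Epstein, {\it Remarks on two theorems of E. Lieb}, Comm. Math. Phys. 31 (1973), 317--325.
\bibitem{LSYZ26} B. Li, Z. Shen, H. Yang, S. Zhang, {\it Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression}, arXiv:2609.25710.
\bibitem{LS} Y. Li, J. Siegel, {\it Entropy-based convergence rates of greedy algorithms}, arXiv:2304.13332.
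\bibitem{LGM} G. Lorentz, M. v. Golitschek, Y. Makovoz, {\it Constructive Approximation: Advanced Problems}, Springer, 1996.
\bibitem{LSYZ} J. Lu, Z. Shen, H. Yang, S. Zhang, {\it Deep network approximation for smooth functions}, SIAM J. Math. Anal. 53 (2021), 5465--5506.
\bibitem{MP} V. Maiorov, A. Pinkus, {\it Lower bounds for approximation by MLP neural networks}, Neurocomputing 25 (1999), 81--91.
\bibitem{MiP} V. Milman, G. Pisier, {\it Gaussian processes and mixed volumes}, Ann. Probab. 15 (1987), 292--304.
\bibitem{N} T. Nagler, {\it Optimal approximation of smooth functions by ReLU neural networks}, arXiv:2610.22693.
\bibitem{OB} W. Ou, H. B\"olcskei, {\it Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression}, arXiv:2410.06378.
\bibitem{JMLR} G. Petrova, P. Wojtaszczyk, {\it Limitations on approximation by deep and shallow neural networks}, J. Mach. Learn. Res. 24 (2023).
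\bibitem{PW} G. Petrova, P. Wojtaszczyk, {\it Neural networks: deep, shallow, or in between?}, arXiv:2310.07190.
\bibitem{P} G. Pisier, {\it The Volume of Convex Bodies and Banach Space Geometry}, Cambridge University Press, 1989.
\bibitem{SYZ} Z. Shen, H. Yang, S. Zhang, {\it Optimal approximation rate of ReLU networks in terms of width and depth}, J. Math. Pures Appl. 157 (2022), 101--135.
\bibitem{S} J. Siegel, {\it Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces}, J. Mach. Learn. Res. 24 (2023).
\bibitem{Sion} M. Sion, {\it On general minimax theorems}, Pacific J. Math. 8 (1958), 171--176.
\bibitem{T} M. Telgarsky, {\it Benefits of depth in neural networks}, Proc. COLT, 2016.
\bibitem{Y} D. Yarotsky, {\it Optimal approximation of continuous functions by very deep ReLU networks}, Proc. COLT, 2018.
\bibitem{YZ} D. Yarotsky, A. Zhevnerchuk, {\it The phase diagram of approximation rates for deep neural networks}, Proc. NeurIPS, 2020.
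\end{thebibliography}

\end{document}
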